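# RETHINKING CASCADE MOMENTUM: A SHORT PROOF FROM ONE AVERAGED EPOCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SGD with Cascaded Momentum (SGD-CM) combines an inner momentum, cleared at every epoch, with an outer momentum that persists. We give a short, self-contained proof of its main non-convex guarantee. The proof rests on a **dichotomy**: either the last gradient is already small, or the expected loss has risen over the run. The first case is an induction step. In the second, the whole run can be treated as **one averaged epoch**, in which the initial optimality gap plays no role. We recover the original bound with its constants and its full range of learning rates and momentum coefficients. Like the original proof, ours uses bounded variance. We show that the bound is false under the weaker variance condition printed in the original statement.

## 1 INTRODUCTION

In mini-batch training, a momentum buffer (Polyak, 1964) usually forgets a gradient long before the epoch ends. The paper *Rethink Mini-batch Gradient: Cascade Momentum*, cited below as [CM], therefore adds a second buffer that is updated once per epoch. Its main result, Theorem 2, bounds the average squared gradient norm of this method at epoch boundaries.

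The proof in [CM] is long. It introduces an auxiliary iterate and a Lyapunov function with an infinite sequence of coefficients, and then solves a second recursion across epochs. It also has gaps. Its equation (24) subtracts one upper bound from another, and its equation (37) drops a factor $(1-\kappa)^{-2}$, where $\kappa$ is the outer momentum coefficient.

Our starting point is that **the bound does not depend on the number of epochs**. An induction on that number can discard any final epoch that ends with a small gradient. It remains to study runs that end with a large gradient, and smoothness forces such runs to have made no net progress. We show that their average gradient is controlled by the noise alone.

Our contributions are the following:

- We prove Theorem 2 of [CM] from the descent inequality, orthogonality of the noise and Cauchy–Schwarz. There is no auxiliary iterate, Lyapunov coefficient sequence or cross-epoch recursion to solve.
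- The same argument gives a stronger bound. The optimization term falls by a factor of at least eight, and the sum of the optimization and noise terms becomes their maximum.
- We show by example that the variance condition must be read as bounded variance, which is how the proof in [CM] uses it.

## 2 RELATED WORK

The analysis in [CM] adapts that of Liu et al. (2020), and we know of no other proof of its theorem. Our estimates within an epoch draw on the gradient–momentum inner product of Défossez et al. (2022) and on classical heavy-ball energy estimates. The averaged epoch is a finite-time relative of the stationary relations of Yaida (2019). Appendix A gives the details.

## 3 METHOD

### 3.1 PROBLEM STATEMENT AND MOTIVATION

We minimize a smooth, possibly non-convex function $f:\mathbb R^d\to\mathbb R$ using mini-batches of size $b$ from a dataset of size $B\ge b$. An epoch has $K=\lfloor B/b\rfloor$ steps, as in the proof in [CM]. The learning rate $\eta$ is constant, as in its bound. The inner and outer momentum coefficients are $\lambda,\kappa\in[0,1)$.

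The quantity $K(1-\lambda)$ is the length of an epoch in units of the inner memory, and the theorem requires $8\kappa^2K(1-\lambda)<1$. This leaves two situations. In a short epoch the gradient changes little. In a long epoch $\kappa$ must be small, so the outer momentum is only a perturbation.

### 3.2 THE SGD-CM ALGORITHM

Write $\alpha=1-\lambda$ and $\beta=1-\kappa$. We denote the inner momentum by $v$ and the outer momentum by $u$, with $u_0=0$. Epoch $t$ of Algorithm 2 in [CM] starts from $\theta_{t,0}=\theta_t$ and $v_{t,0}=0$. For $k=1,\dots,K$ it computes

$$
v_{t,k}=\lambda v_{t,k-1}+\alpha\tilde g_{t,k-1},\qquad
m_{t,k}=\kappa u_t+\beta v_{t,k},\qquad
\theta_{t,k}=\theta_{t,k-1}-\eta m_{t,k}, \tag{1}
$$

where $\tilde g_{t,k}$ is a mini-batch estimate of $g_{t,k}=\nabla f(\theta_{t,k})$. It then sets $\theta_{t+1}=\theta_{t,K}$ and $u_{t+1}=\kappa u_t+\beta v_{t,K}$. Thus $u_{t+1}=m_{t,K}$. We also put $m_{t,0}=\kappa u_t$.

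## 4 THEORETICAL ANALYSIS

### 4.1 ASSUMPTIONS AND NOTATIONS

Let $f^*=\inf f$, $\Delta=f(\theta_0)-f^*$ and $G_t=\mathbb E\|\nabla f(\theta_t)\|^2$. We abbreviate

$$
x=K\alpha,\qquad q=8\kappa^2x,\qquad s^2=\frac{\sigma^2}{b},\qquad \nu^2=\frac{\alpha s^2}{1+\lambda}.
$$

**Assumption 1.** *The gradient of $f$ is $L$-Lipschitz, and $f^*>-\infty$.*

**Assumption 2.** *Given all earlier mini-batches, the noise $\zeta_{t,k}=\tilde g_{t,k}-g_{t,k}$ has mean zero and expected squared norm at most $\sigma^2/b$.*

Assumptions 2 and 3 of [CM] describe an average of $b$ independent unbiased samples, each of variance at most $\Theta\|\nabla f\|^2+\sigma^2$. For $\Theta=0$ they imply our Assumption 2, because variances add. The proof in [CM] drops the $\Theta$ term in its Lemma B.1, and Remark 1 shows that arbitrary $\Theta$ cannot be allowed.

### 4.2 CONVERGENCE ANALYSIS OF SGD/CASCADE MOMENTUM WITH MINI-BATCH

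Both statements below are proved in Appendix C.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $0<\eta\le\frac{1-\lambda}{16L}$ and $q<1$. For every $T\ge1$,*

$$
\frac1T\sum_{t=1}^{T}G_t\le\max\{4L\Delta,\ \mathcal N\},
\qquad
\mathcal N=8(1+x)L\eta s^2+\frac{1-\kappa}{1+\kappa}\cdot\frac{\nu^2}{1-q}. \tag{2}
$$

*The same bound holds for $\frac1T\sum_{t=0}^{T-1}G_t$.*

In [CM], the symbol $g_t$ stands for $\nabla f(\theta_t)$ in Theorem 1 and for $g_{t,K}=\nabla f(\theta_{t+1})$ in equation (24). The next result holds under both readings.

**Corollary 1 (Theorem 2 of [CM]).** *Let Assumptions 1 and 2 hold, with $8\kappa^2\frac Bb(1-\lambda)<1$ and*

$$
\eta\le\min\left\{\frac{1-\lambda}{4L[(4+\lambda^2)+2(1-\lambda)(1-\kappa)]},\ \frac{1-\lambda}{2\sqrt2L(1-\kappa)\sqrt{\lambda+\lambda^2}}\right\}.
$$

*Then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|^2\le\frac{8L\eta\sigma^2}{b}
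+\frac{1-\lambda}{1-8\kappa^2\frac Bb(1-\lambda)}
\left(\frac{2\Delta}{\eta}+\frac Bb\frac{8L\eta\sigma^2}{b}+\frac{1-\kappa}{(1+\lambda)(1+\kappa)}\frac{\sigma^2}{b}\right). \tag{3}
$$

The condition on $\kappa$ is the positivity of the denominator, which [CM] imposes directly after its theorem.

**Remark 1 (arbitrary $\Theta$ is impossible).** Take $B=b=2$, $\theta_0=1$ and any admissible $\lambda,\kappa,\eta$. For $A>0$, let the two sample losses be $\theta^2/2+A(1\pm\cos\theta)$. Then $L=1$, $\Delta=1/2$, and the sample variance is $A^2\sin^2\theta\le A^2f'(\theta)^2$. The printed assumptions of [CM] thus hold with $\Theta=A^2$ and $\sigma=0$. The right side of (3) does not depend on $A$, whereas

$$
G_1\ge\operatorname{Var}(\theta_1)=\tfrac12(\eta\alpha\beta A\sin1)^2 .
$$

Hence (3) fails for $T=2$ and large $A$.

**Remark 2 (scope).** Under the learning-rate condition, the right side of (3) is at least $32L\Delta$, so (3) is a bound uniform in $T$ and does not give a vanishing rate. Corollary 2 of [CM] chooses $\eta\asymp T^{-1/2}$ and $1-\lambda\asymp T^{-1}$, which violates that condition for large $T$. We make no claim about that corollary, or about the separate theorem of [CM] on ordinary momentum.

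## 5 CONCLUSION

The guarantee for SGD-CM reduces to a statement about runs whose expected loss has risen. Averaging such a run over its epochs leaves a single epoch to analyze, with one estimate for short epochs and one for long epochs. This proves the original bound under bounded variance, including for $\kappa$ arbitrarily close to one.

## REFERENCES

[CM] *Rethink Mini-batch Gradient: Cascade Momentum.* Manuscript, authors not listed.

Z. Cheng, X. Huang, P. Wu and K. Yuan. Momentum benefits non-IID federated learning simply and provably. *ICLR*, 2024. arXiv:2306.16504.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

A. Défossez, L. Bottou, F. Bach and N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022. arXiv:2003.02395.

S. Gadat, F. Panloup and S. Saadane. Stochastic heavy ball. *Electronic Journal of Statistics*, 2018. arXiv:1609.04228.

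E. Ghadimi, H. R. Feyzmahdavian and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *European Control Conference*, 2015.

Y. Liu, Y. Gao and W. Yin. An improved analysis of stochastic gradient descent with momentum. *NeurIPS*, 2020. arXiv:2007.07989.

V. V. Mai and M. Johansson. Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. *ICML*, 2020. arXiv:2002.05466.

B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5):1–17, 1964.

W. B. Wu. Ordinary nonconvex SGD under distance-dependent moments: finite-horizon stationarity and Nagaev bounds. arXiv:2609.30499, 2026.

A. Xu and H. Huang. Coordinating momenta for cross-silo federated learning. *AAAI*, 2022. arXiv:2102.03970.

S. Yaida. Fluctuation-dissipation relations for stochastic gradient descent. *ICLR*, 2019. arXiv:1810.00004.

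S. K. Zavriev and F. V. Kostyuk. Heavy-ball method in nonconvex optimization problems. *Computational Mathematics and Modeling*, 1993.

## A RELATED WORK

The Lyapunov function in [CM] comes from Liu et al. (2020), and its auxiliary iterate goes back to Ghadimi et al. (2015). From that line of work we keep only the variance of a moving average (Liu et al., 2020, Lemma 1), which we reprove in (6).

Several other ingredients are known for a single momentum buffer. Défossez et al. (2022) bound the gradient–momentum inner product directly by smoothness, and this inner product also appears in the Lyapunov function of Gadat et al. (2018). Energy estimates for the momentum appear in Zavriev & Kostyuk (1993) and Mai & Johansson (2020). Cutkosky & Mehta (2020), among others, split the error of a moving average into noise and drift. Yaida (2019) derives balance relations for the loss and the squared velocity under a stationary distribution. In our proof, the dichotomy supplies one-sided relations without assuming stationarity. Remark 1 is an instance of the familiar instability under multiplicative noise; see Wu (2026, Proposition 9.5) for plain SGD.

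Two-level methods also arise in federated learning. Xu & Huang (2022) combine a reset local buffer with a server buffer, and Cheng et al. (2024) use a server buffer inside local steps. Both feed the outer buffer with an average over the round and restrict the learning rate in terms of the round length. Their results therefore do not give (3).

## B PROOF OF PRELIMINARY LEMMAS

Replacing $(f,\tilde g,\sigma,\eta)$ by $(f/L,\tilde g/L,\sigma/L,L\eta)$ preserves the iterates $\theta_{t,k}$ and divides both sides of (2) by $L^2$. In proving Theorem 1 we may therefore take $L=1$. Put

$$
\epsilon=\eta/\alpha\le\tfrac1{16},\qquad \rho_k=1-\lambda^k,\qquad \rho=\rho_K,
$$

with $\lambda^0=1$. Smoothness gives

$$
f(\theta+h)\le f(\theta)+\langle\nabla f(\theta),h\rangle+\tfrac12\|h\|^2,
\qquad \|\nabla f(\theta)\|^2\le2(f(\theta)-f^*), \tag{4}
$$

where the second inequality follows from the first with $h=-\nabla f(\theta)$. All second moments are finite, by induction on the steps.

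**The averaged epoch.** Fix $T\ge1$. For sequences of random vectors indexed by the epoch, define

$$
(y,z)=\frac1T\sum_{t=0}^{T-1}\mathbb E\langle y_t,z_t\rangle,\qquad |y|=\sqrt{(y,y)}.
$$

From now on we omit the epoch index, so $g_k$ denotes the sequence $(g_{t,k})_{t<T}$, and likewise for the other variables. The left side of (2) is $|g_K|^2$. By Assumption 2, $|\zeta_k|\le s$, and $\zeta_k$ is orthogonal to everything determined before its mini-batch is drawn. Equation (1) and smoothness give

$$
m_k=\lambda m_{k-1}+\alpha m_0+\alpha\beta\tilde g_{k-1},
\qquad |g_k-g_{k-1}|\le\eta|m_k|. \tag{5}
$$

Split $v_k=\bar v_k+n_k$, where $\bar v_k=\alpha\sum_{j<k}\lambda^{k-1-j}g_j$ and $n_k=\alpha\sum_{j<k}\lambda^{k-1-j}\zeta_j$. By orthogonality,

$$
|n_k|^2\le\alpha s^2\,\frac{\rho_k(1+\lambda^k)}{1+\lambda}\le\min\{\nu^2,\ \alpha\rho s^2\}. \tag{6}
$$

Unmarked sums below run over $k=1,\dots,K$.

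**Lemma B.1.** *Let $\psi=\mathbb E\|u_T\|^2/T$. Then $\psi\le|m_K|^2$ and*

$$
|m_0|^2=\kappa^2\big(|m_K|^2-\psi\big),\qquad
\kappa(g_K,m_K)\le(g_0,m_0)+\kappa\sqrt{\psi G_T/T}. \tag{7}
$$

*If $G_T>4\Delta$, then also*

$$
\frac{G_T}{4T}+\eta\sum(g_{k-1},m_k)\le\frac{\eta^2}{2}\sum|m_k|^2. \tag{8}
$$

*Proof of Lemma B.1.* Recall that $m_{t,0}=\kappa u_t$, $m_{t,K}=u_{t+1}$ and $u_0=0$. Shifting $t$ gives

$$
|m_K|^2=|u|^2+\psi,\qquad (g_K,m_K)=(g_0,u)+\tfrac1T\mathbb E\langle\nabla f(\theta_T),u_T\rangle,
$$

and (7) follows by Cauchy–Schwarz. If $G_T>4\Delta$, the second part of (4) gives

$$
\mathbb Ef(\theta_T)-f(\theta_0)\ge G_T/2-\Delta\ge G_T/4.
$$

Summing the first part of (4) over all $KT$ steps now gives (8). $\square$

## C PROOFS FOR THE CONVERGENCE OF SGD/CASCADE MOMENTUM WITH MINI-BATCH

Both lemmas assume the hypotheses of Theorem 1, with $L=1$.

**Lemma C.1 (short epochs).** *If $G_T>4\Delta$ and $x\le4$, then $|g_K|^2\le8(1+x)\eta s^2$.*

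*Proof of Lemma C.1.* Let $\ell=K\eta=\epsilon x\le\frac14$ and $p=(g_0,m_0)$. With extrema over $0\le k\le K$, set

$$
\mu=\max|m_k|,\qquad X=\max|v_k|,\qquad c=\min|g_k|^2-\epsilon\mu^2 .
$$

By (7), $|m_0|\le\kappa\mu$. Hence $\mu\le\kappa\mu+\beta X$, that is, $\mu\le X$. By (5),

$$
p-j\kappa\eta\mu^2\le(g_j,m_0)\le p+j\kappa\eta\mu^2\qquad(0\le j\le K). \tag{9}
$$

Steps 1 and 2 show that $\rho c\le\epsilon X^2$. In them we may assume $c\ge0$.

*Step 1: the momentum aligns with the gradient.* Let $P_k=p+\beta\rho_kc-k\kappa\eta\mu^2$. We claim that $(g_k,m_k)\ge P_k$, which is an equality for $k=0$. If the claim holds for $k-1$, then (5) and (9) give

$$
(g_{k-1},m_k)\ge\lambda P_{k-1}+\alpha\big(p-(k-1)\kappa\eta\mu^2\big)+\alpha\beta(c+\epsilon\mu^2)=P_k+\eta\mu^2. \tag{10}
$$

Replacing $g_{k-1}$ by $g_k$ costs at most $\eta\mu^2$, which proves the claim.

Concavity in $k$ gives $\rho_k\ge k\rho/K$, so $\sum\rho_k\ge K\rho/2$. Insert (10) into (8) and divide by $\ell$:

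$$
\frac{G_T}{4T\ell}+p+\frac{\beta\rho c}{2}\le\frac{(K+1)\kappa-1}{2}\,\eta\mu^2\le\frac{\kappa\ell\mu^2}{2}. \tag{11}
$$

Put $D=P_K-p=\beta\rho c-\kappa\ell\mu^2$. The claim at $k=K$, together with (7) and Young's inequality, gives

$$
\kappa(p+D)\le p+\frac{\beta G_T}{4T\ell}+\frac{\kappa^2\ell\psi}{\beta}.
$$

By (11), $p+G_T/(4T\ell)\le-D/2$. Therefore $(\kappa+\beta/2)D\le\kappa^2\ell\psi/\beta$, that is,

$$
\beta\rho c\le\kappa\ell\mu^2+\frac{2\kappa^2\ell\psi}{\beta(1+\kappa)}. \tag{12}
$$

*Step 2: the momentum is small.* By (11), $p\le\kappa\ell\mu^2/2$. Then (9) gives $(g_j,m_0)\le\frac32\kappa\ell\mu^2\le\kappa\mu^2/2$ for every $j$. The weights in $\bar v_k$ are nonnegative with sum at most one, and $(n_k,m_0)=0$. So $(v_k,m_0)\le\kappa\mu^2/2$ as well. Expanding $|m_k|^2=|m_0+\beta v_k|^2$ and using (7), we get

$$
\mu^2\le\kappa^2(\mu^2-\psi)+\kappa\beta\mu^2+\beta^2X^2,
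\qquad\text{that is,}\qquad \beta\mu^2+\kappa^2\psi\le\beta^2X^2 .
$$

In particular $\mu^2\le\beta X^2$. Since $\psi\le\mu^2$ and $(1+\kappa)(\beta+\kappa^2)=1+\kappa^3\ge1$, we also get $\psi\le(1+\kappa)\beta^2X^2$. Substitute both bounds into (12), and use $\kappa^2x\le\frac18$ and $x\le4$:

$$
\rho c\le(\kappa x+2\kappa^2x)\,\epsilon X^2\le\Big(\tfrac1{\sqrt2}+\tfrac14\Big)\epsilon X^2\le\epsilon X^2 .
$$

*Step 3: every gradient in the epoch is small.* Whatever the sign of $c$, we now have $\min|g_k|^2\le2\epsilon X^2/\rho$. Let $H=\max|g_k|$ and $r=\sqrt2+x/4$. By (6), $X\le\rho H+\sqrt{\alpha\rho}\,s$. Using (5) and $\sqrt{\epsilon\rho}\le\frac14$,

$$
H\le\min|g_k|+\epsilon xX\le r\sqrt{\epsilon/\rho}\,X\le r\big(H/4+\sqrt\eta\,s\big).
$$

Hence $H^2\le\big(\frac{4r}{4-r}\big)^2\eta s^2$. The coefficient is convex in $x\in[0,4]$. It is below $5$ at $x=0$ and below $38$ at $x=4$, so it is at most $8(1+x)$ throughout. $\square$

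**Lemma C.2 (long epochs).** *If $G_T>4\Delta$ and $x>4$, then $|g_K|\le R$, where $R=\sqrt{8x\eta s^2+2q\nu^2}$.*

*Proof of Lemma C.2.* Here $\kappa^2\le q/32$, $(x+\lambda)\kappa^2\le q/6$ and $\rho\ge1-e^{-4}>0.98$. Put

$$
a_k=\bar v_k+m_0/\beta,\qquad Y^2=\alpha\sum|a_k|^2+\lambda|a_K|^2 .
$$

Then $m_k=\beta(a_k+n_k)$ and $|a_K|\le Y$. By (6) and (7),

$$
|m_k|\le\beta(|a_k|+\nu),\qquad |a_0|\le\kappa(Y+\nu). \tag{13}
$$

*Step 1: bound $Y$.* Since $\alpha g_{k-1}=a_k-\lambda a_{k-1}-\alpha a_0$, the inequality $2(y,z)\le|y|^2+|z|^2$ gives

$$
2\alpha\sum(g_{k-1},a_k)\ge\sum\big(|a_k|^2-\lambda|a_{k-1}|^2-\alpha|a_0|^2\big)=Y^2-(x+\lambda)|a_0|^2. \tag{14}
$$

For the noise, orthogonality gives $(g_{k-1},n_k)=\lambda(g_{k-1},n_{k-1})$. By (5) and (6), it follows that $(g_k,n_k)\ge\lambda(g_{k-1},n_{k-1})-\eta\nu|m_k|$. Unrolling from $n_0=0$ and summing the geometric series yields

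$$
\sum(g_{k-1},n_k)\ge-\lambda\epsilon\nu\sum|m_k| .
$$

Insert this into (8), and use (13) and $\beta\le1$:

$$
\sum(g_{k-1},a_k)\le\epsilon\sum\Big[\tfrac\alpha2(|a_k|+\nu)^2+\lambda\nu(|a_k|+\nu)\Big]\le\epsilon\sum\big(|a_k|^2+\alpha s^2\big). \tag{15}
$$

For the last step, the bracket equals $\frac\alpha2|a_k|^2+|a_k|\nu+\frac{1+\lambda}2\nu^2$, which is at most $|a_k|^2+(1+\lambda)\nu^2$. Combining (13)–(15) with $(Y+\nu)^2\le\frac32Y^2+3\nu^2$ gives

$$
Y^2\le\tfrac q6(Y+\nu)^2+2\epsilon Y^2+2x\eta s^2\le\tfrac38Y^2+\tfrac14R^2 .
$$

Thus $Y^2\le\frac25R^2$.

*Step 2: recover the last gradient.* Summation by parts gives

$$
\rho g_K=a_K-a_0+\sum(\lambda^{K-k}-\lambda^K)(g_k-g_{k-1}).
$$

By (5) and (13), the sum has norm at most $\epsilon\sum\alpha\lambda^{K-k}(|a_k|+\nu)$. The weights $\alpha\lambda^{K-k}$ are at most $\alpha$ and sum to at most one, so Cauchy–Schwarz bounds this by $\epsilon(Y+\nu)$. Finally, $\kappa+\epsilon\le\frac14$, $\kappa^2\nu^2\le R^2/64$ and $\epsilon^2\nu^2\le\eta s^2/16\le R^2/512$. Therefore

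$$
\rho|g_K|\le Y+(\kappa+\epsilon)(Y+\nu)\le\Big(\tfrac54\sqrt{\tfrac25}+\tfrac18+\tfrac1{22}\Big)R\le0.97R\le\rho R. \qquad\square
$$

*Proof of Theorem 1.* The bounds on $|g_K|^2$ in both lemmas are at most $\mathcal N$. For Lemma C.2 this holds because $\kappa\le\frac13$ there, so that $2q(1-q)\le\frac12\le\frac{1-\kappa}{1+\kappa}$.

Let $M=\max\{4\Delta,\mathcal N\}$. We prove $\sum_{t=1}^TG_t\le TM$ by induction on $T$, starting from the empty sum. If $G_T\le4\Delta$, add $G_T\le M$ to the bound for $T-1$. Otherwise, Lemma C.1 or Lemma C.2 gives $\sum_{t=1}^TG_t=T|g_K|^2\le TM$ directly. Since $G_0\le2\Delta\le M$ by (4), the bound for $\sum_{t=0}^{T-1}G_t$ follows too. $\square$

*Proof of Corollary 1.* The first entry of the minimum is at most $\alpha/(16L)$, and $q\le8\kappa^2\frac Bb\alpha<1$, so Theorem 1 applies. We have

$$
4L\Delta\le\frac18\cdot\frac{2\alpha\Delta}{\eta},\qquad x\le\alpha\frac Bb,\qquad 1\le\frac1{1-q}\le\frac1{1-8\kappa^2\frac Bb\alpha}.
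$$

Comparing term by term, $4L\Delta+\mathcal N$ is at most the right side of (3). $\square$
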